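# Extension of subsmooth functions and traces of cyclically submonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that every subsmooth function on a closed subspace of a separable Banach space has a subsmooth extension. Consequently, every maximal cyclically submonotone operator with nonempty values on the subspace is the trace of such an operator on the whole space. This fails, even locally, for $c_0$ and for $\ell_2$ inside $\ell_\infty$. If $Z$ has a separable dual and the weak Banach–Saks property, then all Lipschitz approximately convex functions on $Z$ have approximately convex extensions to all superspaces if, and only if, $Z$ embeds isomorphically in $c_0$. For these spaces the same condition characterizes the extension of $C^1$ functions to all separable superspaces. In particular, the squared norm of a suitable isometric copy of $\ell_2$ in $C[0,1]$ has no Fréchet differentiable extension.

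**Key words** Extension, subsmooth function, submonotone operator, approximate convexity, subspace of $c_0$.

**AMS Subject Classification** *Primary* 49J52; 46B20; *Secondary* 47H05; 46B03.

## 1 Introduction

This paper concerns the Hahn–Banach problem for *subsmooth* functions, the infinite-dimensional counterpart of Spingarn's lower-$C^1$ functions [17]. Daniilidis, Georgiev and Penot [4] identified their subdifferentials, in any Banach space, with the maximal cyclically submonotone operators. Their argument reaches nonseparable spaces by restriction: the trace of such an operator on a closed subspace is again maximal cyclically submonotone ([4, Lemma 12]). We ask for the converse. *Is every maximal cyclically submonotone operator on a subspace a trace? Equivalently, does every subsmooth function on a subspace have a subsmooth extension?* The question also makes sense for the smaller class obtained when submonotonicity is required uniformly in the direction. These functions, called *s-subsmooth* below, are the locally Lipschitz approximately convex functions of [15] (see [3]).

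Both classes contain the continuous convex functions and the $C^1$ functions, for which the problem has been studied separately. A Lipschitz convex function always extends by infimal convolution, so the obstructions for continuous convex functions found in [2] are not local. Azagra, Fry and Keener [1] proved that $C^1$ functions extend when the *ambient* space has a separable dual. Later results ([7], [8]) rely on smooth approximation in the ambient space. Duda and Zajíček [6] extend semiconvex functions with a fixed modulus in superreflexive spaces.

On the negative side, Zizler [18] found a Gâteaux smooth norm that does not extend to a Gâteaux smooth *norm*. It is also classical that the squared norm of $\ell_2\subset C[0,1]$ has no $C^2$ extension, since the second derivative would provide a projection. Neither argument applies to general $C^1$ extensions. We know of no earlier example of a real $C^1$ function on a closed subspace that has no $C^1$ extension.

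We prove the following.

- Subsmooth functions extend from every closed subspace of a separable Banach space.
- If a separable space $Z$ contains a normalized uniformly weakly null sequence (for instance, if it contains $c_0$ or $\ell_2$), then some subsmooth function on $Z$ has no subsmooth extension to $\ell_\infty$, even near the origin.
- Among spaces with a separable dual and the weak Banach–Saks property, the isomorphic copies of subspaces of $c_0$ are exactly those from which all Lipschitz s-subsmooth functions extend to all superspaces. They are also exactly those from which all $C^1$ functions extend to all separable superspaces.

The last result rests on a maximum principle. For example, a subsmooth function on $\ell_\infty$, restricted to a copy of $\ell_2$, cannot be larger at the center of a small ball than its supremum on the boundary. Our negative results use Banach–Saks type assumptions, and we do not know whether these can be removed.

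**Notation** Banach spaces are real and subspaces are closed. A *superspace* of $Z$ is a Banach space containing $Z$ isometrically. We write $S_X$ for the unit sphere of $X$, and $B_r(x)$, $B_r(D)$ for the open $r$-neighborhoods of a point and of a set. We put $\mathbb N=\{1,2,\dots\}$ and denote by $x(k)$ the coordinates of $x\in\ell_\infty$. Products and inequalities in $\ell_\infty$ are coordinatewise. The Clarke, Hadamard and Fréchet subdifferentials are $\partial^C$, $\partial^H$ and $\partial^F$.

## 2 Preliminaries

**Subsmooth functions** Let $U\subseteq X$ be open. An operator $T:U\rightrightarrows X^*$ is *ds-submonotone* if for all $x_0\in U$, $e\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-\varepsilon\|x_1-x_2\|$$
for all distinct $x_1,x_2\in B_\delta(x_0)$ with $\big\|\frac{x_1-x_2}{\|x_1-x_2\|}-e\big\|<\delta$ and all $x_i^*\in T(x_i)$. It is *s-submonotone* if this holds without the condition involving $e$.

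**Definition 1** *A locally Lipschitz function $f:U\to\mathbb R$ is subsmooth (resp. s-subsmooth) if $\partial^Cf$ is ds-submonotone (resp. s-submonotone).*

For $s,t>0$ put
$$\Delta f(x;e,s,t)=\frac{f(x)-f(x-se)}{s}-\frac{f(x+te)-f(x)}{t}.$$
The inequality $\Delta f(x;e,s,t)\le\varepsilon$ reads
$$(s+t)f(x)\le tf(x-se)+sf(x+te)+\varepsilon st,\tag{1}$$
so it passes to pointwise suprema. The next lemma is essentially known ([3], [16]).

**Lemma 2** *For a locally Lipschitz $f:U\to\mathbb R$ the following are equivalent:*

(i) *$f$ is subsmooth.*

(ii) *For all $x_0\in U$, $e\in X$, $\varepsilon>0$ there is $\delta>0$ such that $\langle x^*,te\rangle\le f(x+te)-f(x)+\varepsilon t$ whenever $x\in B_\delta(x_0)$, $x^*\in\partial^Cf(x)$, $0<t<\delta$.*

(iii) *For all $x_0\in U$, $e\in X$, $\varepsilon>0$ there is $\delta>0$ such that $\Delta f(x;e,s,t)\le\varepsilon$ whenever $x\in B_\delta(x_0)$, $0<s,t<\delta$.*

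*In (iii) a dense set of vectors $e$ suffices. Moreover, $f$ is s-subsmooth if, and only if, (ii) or (iii) holds with $\delta$ independent of $e\in S_X$.*

**Proof** Let $L$ be a Lipschitz constant near $x_0$. Lebourg's mean value theorem on $[x,x+te]$ gives (i)$\Rightarrow$(ii). Conversely, let $x_1-x_2=te'$ with $t>0$, $e'\in S_X$ and $\|e'-e\|<\delta$. Adding (ii) for $(x_2,e)$ and for $(x_1,-e)$ gives $\langle x_1^*-x_2^*,e'\rangle\ge-2\varepsilon-4L\delta$, whence (i).

Adding (ii) for $e$ and $-e$ at the same point, after division by the step lengths, gives (iii). Letting $y\to x$ and $s\to0^+$ in $\Delta f(y;e,s,t)\le\varepsilon$ bounds the Clarke derivative $f^o(x;e)$ by $t^{-1}(f(x+te)-f(x))+\varepsilon$, which is (ii). The density assertion holds because $\Delta f$ is $2L$-Lipschitz in $e$. The uniform versions are proved in the same way. $\square$

By (ii), $\partial^Hf$ has nonempty values if $f$ is subsmooth, and $\partial^Ff$ has nonempty values if $f$ is s-subsmooth. By (iii), both classes are stable under composition with bounded linear maps.

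**Traces** The *trace* of $T$ on a subspace $Z$ is the operator $z\mapsto\{x^*|_Z:x^*\in T(z)\}$. We need only the following facts on cyclic submonotonicity ([4, Theorems B and C, Lemma 15]). An operator with nonempty values on $U$ is maximal cyclically submonotone on $U$ exactly when it equals $\partial^CF$ for a subsmooth $F$. This function is unique up to a constant if $U$ is connected. The trace of $\partial^CF$ on $Z$ is $\partial^C(F|_{U\cap Z})$.

**Weakly null sequences and trees** A sequence $(u_i)$ in $Z$ is *uniformly weakly null* if for every $\eta>0$ there is $b\in\mathbb N$ such that
$$\#\{i:|\langle z^*,u_i\rangle|\ge\eta\}\le b\qquad\text{whenever }\|z^*\|\le1.\tag{2}$$
The space $Z$ has the *weak Banach–Saks property* if every weakly null sequence has a Cesàro convergent subsequence. By a theorem of Mercourakis (see [13, Theorem 2.4]), every weakly null sequence then has a uniformly weakly null subsequence. All superreflexive spaces and $c_0$ have this property.

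We write $s^\frown m$ for the finite sequence $s$ followed by $m$. The following is Kalton's characterization of the subspaces of $c_0$ ([10, Lemma 3.1 and Theorem 3.2]).

**Theorem 3** *Let $Z$ be a separable Banach space that contains no copy of $\ell_1$ and is not isomorphic to a subspace of $c_0$. For every $\sigma>0$ there are vectors $u_s\in Z$, indexed by the nonempty finite sequences in $\mathbb N$, such that $\|u_s\|\le\sigma$, every sequence $(u_{s^\frown m})_m$ (including $s=\emptyset$) is weakly null, and along every infinite branch some partial sum of the $u_s$ has norm greater than $1$.*

## 3 Sufficient conditions for extension

In this section $Z$ is a subspace of $X$, $V$ is an open subset of $Z$, $W\subseteq V$ is nonempty and closed in $Z$, and $f:V\to\mathbb R$ is Lipschitz. We normalize its Lipschitz constant to be at most $1$. For $z\in W$ choose $x_z^*\in X^*$ with $\|x_z^*\|\le1$ and $x_z^*|_Z\in\partial^Cf(z)$. The remainder
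$$r_z(y)=f(z)+\langle x_z^*,y-z\rangle-f(y)\qquad(y\in V)$$
is $2$-Lipschitz and vanishes at $z$. As in [17] and [6], we use suprema of functions touching $f$ from below. Here there is no common modulus, so the majorants of $r_z$ must depend on $z$.

**Proposition 4** *If $X$ is separable and $f$ is subsmooth, there is a Lipschitz subsmooth function $F$ on $X$ with $F=f$ on $W$.*

**Proof** Fix a compact operator $J:\ell_2\to X$ with dense range and $\|J\|\le1$. Define norms
$$p_n(x)=\inf_{\xi\in\ell_2}\big(\|x-J\xi\|^2+n^{-2}\|\xi\|^2\big)^{1/2}\qquad(n\in\mathbb N).$$
They satisfy
$$(1+n^2)^{-1/2}\|x\|\le p_n(x)\le\|x\|,\qquad 0\le p_n-p_{n+1}\le\frac{p_n}{n+1}.\tag{3}$$
Since $p_n(J\eta)\le\|\eta\|/n$, we have $p_n\to0$ pointwise.

Let $e=J\eta$. The function $t\mapsto p_n^2(x+te)$ is convex. Replacing $\xi$ by $\xi+t\eta$ shows that it becomes concave on subtracting $t^2\|\eta\|^2/n^2$. Hence its derivative is $2\|\eta\|^2$-Lipschitz.

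*Step 1: For $z_0\in W$ and $m\in\mathbb N$ there is $\delta\in\,]0,1]$ such that*
$$r_z(y)\le7p_m(y-z)\qquad\text{if } y,z\in W,\ \|z-z_0\|<\delta,\ p_1(y-z)<\delta.\tag{4}$$

The set $\{h\in Z:p_m(h)=1\}$ lies within distance $5/4$ of a compact subset of $X$. It is therefore covered by finitely many balls of radius $3/2$, and so by balls of radius $3$ with centers $h_1,\dots,h_l$ in $Z$. Apply Lemma 2(ii) to these centers with $\varepsilon=1$. For $t=p_m(y-z)<\delta$ and a suitable $i$ we get $r_z(y)\le r_z(z+th_i)+6t\le7t$.

Let $\delta_m(z_0)$ be the largest $\delta\le1$ for which (4) holds. Then $\delta_m(z)\ge\delta_m(z_0)-\|z-z_0\|$. Put
$$d_n(z)=2^{-n}\min_{m\le n+1}\delta_m(z).$$
Each $d_n$ is positive and continuous on $W$, and $d_{n+1}\le d_n/2$, $d_n\le2^{-n}$, $d_n<\delta_{n+1}$.

*Step 2: Construction of the majorants.*

Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1/2]$ and to $1$ on $[1,\infty[$. Set
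$$\theta_z(h)=\sum_{n\ge1}\chi\Big(\frac{p_1(h)}{d_n(z)}\Big)\big(p_n(h)-p_{n+1}(h)\big).$$
If $p_1(h)\ge d_1(z)$, then $\theta_z(h)=p_1(h)$. If $d_{n+1}(z)\le p_1(h)\le d_n(z)$, then
$$\theta_z(h)=\lambda p_n(h)+(1-\lambda)p_{n+1}(h),\qquad\lambda=\chi\big(p_1(h)/d_n(z)\big).\tag{5}$$
Using $r_z(y)\le2\|y-z\|$ in the first case and (4) with $m=n+1$ in the second, we obtain
$$r_z(y)\le7\theta_z(y-z)\qquad(y,z\in W).\tag{6}$$

The function $\theta_z$ is continuous, vanishes at $0$, and has a derivative $D_e\theta_z(h)$ in each direction $e\in J(\ell_2)$ at each $h\ne0$. In the range of (5), the inequalities (3) give
$$|D_e\theta_z(h)|\le p_n(e)+\|\chi'\|_\infty\|e\|/n.\tag{7}$$
By density of $J(\ell_2)$, all $\theta_z$ are $(1+\|\chi'\|_\infty)$-Lipschitz.

Now fix $\rho>0$. On $\{\|h\|\ge\rho\}$ the $n$-th cutoff is identically $1$ unless $\rho/\sqrt2<d_n(z)\le2^{-n}$. This bounds the number of remaining cutoffs and their derivatives, independently of $z$. Together with the estimate on $p_n^2$, it gives a constant $C(\rho,e)$, independent of $z$, such that
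$$t\mapsto D_e\theta_z(h+te)\ \text{ is $C(\rho,e)$-Lipschitz on every interval where }\|h+te\|\ge\rho.\tag{8}$$

*Step 3: The extension.*

Put
$$\varphi_z(x)=f(z)+\langle x_z^*,x-z\rangle-7\theta_z(x-z),\qquad F=\sup_{z\in W}\varphi_z.$$
By (6), $\varphi_z\le f$ on $W$, with equality at $z$. The family is equi-Lipschitz, so $F$ is finite, Lipschitz and equal to $f$ on $W$.

Fix $x_0\in X$, $e\in J(\ell_2)$ and $\varepsilon>0$. Choose $n_0$ such that the right side of (7) is at most $\varepsilon/14$ for $n\ge n_0$. Choose $\rho>0$ such that $d_{n_0}(z)\ge3\rho$ for all $z\in W\cap B_{2\rho}(x_0)$. (If $x_0\notin W$, make this set empty.)

Suppose $[x-se,x+te]\subset B_\rho(x_0)$. For $z\in W\cap B_{2\rho}(x_0)$, (7) gives $\Delta\varphi_z(x;e,s,t)\le\varepsilon$. For the other $z$, (8) gives $\Delta\varphi_z(x;e,s,t)\le7C(\rho,e)(s+t)$. By (1) and Lemma 2, $F$ is subsmooth. $\square$

**Proposition 5** *If $Z$ is isomorphic to a subspace of $c_0$ and $f$ is s-subsmooth, there is a Lipschitz s-subsmooth function $F$ on $X$ with $F=f$ on $W$.*

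**Proof** An embedding $Z\to c_0$ extends coordinatewise to a bounded operator $X\to\ell_\infty$. We may therefore assume that $Z\subseteq c_0$ and $X=\ell_\infty$.

Let $d(x)=\limsup_i|x(i)|$ and consider the convex cone
$$E=\{v=(x,\tau)\in\ell_\infty\times\mathbb R:\tau\ge8d(x)\}.$$
We regard $\tau$ as an additional coordinate $v(0)$, use the supremum norm, and identify $a\in c_0$ with $(a,0)$. Then $E+c_0=E$, and $\limsup_i|v(i)|\le\|v\|/8$ on $E$.

*Step 1: A smooth cutoff.*

Following Kuiper's renorming of $c_0$ (see [5, Chapter V]), let $\phi(t)=64\max(|t|-7/8,0)^2$ and
$$\nu(v)=\inf\Big\{\lambda>0:\sum_{i\ge0}\phi(v(i)/\lambda)\le1\Big\}.$$
This is a norm with $\|v\|\le\nu(v)\le\frac87\|v\|$. Near a nonzero point of $E$ only finitely many coordinates contribute, so $\nu$ is $C^1$ there by the implicit function theorem.

Compose $\nu$ with a smooth function rising from $0$ to $1$ on $[2/3,3/4]$. We get a function $\beta$ with values in $[0,1]$, Lipschitz with some constant $\Lambda$, and $C^1$ near every point of $E$, such that
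$$\beta(v)=0\ \text{ if }\|v\|\le7/12,\qquad\beta(v)=1\ \text{ if }\|v\|\ge3/4.$$

*Step 2: Construction of the majorants.*

For $k\in\mathbb Z$ let $t_k=2^{-k}$, and let $Q_k$ be the set of finitely supported sequences with entries in $t_k\mathbb Z$. For $z\in W$ choose $a_k(z)\in Q_k$ with $\|z-a_k(z)\|\le t_k/2$. Put
$$\varepsilon_k(z)=\sup\{r_z(y)/t_k:y\in W,\ \|y-z\|\le4t_k\}\in[0,8],$$
$$\theta_z(v)=\sum_{k\in\mathbb Z}\varepsilon_k(z)\,t_k\,\beta\Big(\frac{v-a_k(z)}{t_k}\Big)\qquad(v\in E).$$
The $k$-th term is $0$ if $\|v-z\|\le t_k/12$, and is $\varepsilon_k(z)t_k$ if $\|v-z\|\ge2t_k$. Hence $\theta_z$ is finite and continuous, $\theta_z(z)=0$, and near any $v\ne z$ at most five terms are nonconstant. It follows that
$$\theta_z\text{ is Lipschitz on }E\cap B_r(z)\text{ with constant }5\Lambda\sup\{\varepsilon_k(z):t_k\le12r\}.\tag{9}$$

For $y\in W\setminus\{z\}$, taking $k$ with $2t_k\le\|y-z\|<4t_k$ shows that $r_z(y)\le\theta_z(y)$. Thus
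$$G(x,\tau)=\sup_{z\in W}\big[f(z)+\langle x_z^*,x-z\rangle-\theta_z(x,\tau)\big]$$
equals $f$ on $W$ and is $M$-Lipschitz on $E$, where $M=1+40\Lambda$.

*Step 3: Given $v_0\in E$ and $\varepsilon>0$, there is a ball $B$ around $v_0$ such that every $\theta_z$ is, on $E\cap B$, the sum of an affine function and an $\varepsilon$-Lipschitz function.*

By the uniform version of Lemma 2(ii), there is $\rho>0$ such that $5\Lambda\varepsilon_k(z)\le\varepsilon$ whenever $z\in W\cap B_{2\rho}(v_0)$ and $t_k\le36\rho$. (If $v_0\notin W$, make this set empty.) For these $z$, (9) shows that $\theta_z$ is $\varepsilon$-Lipschitz on $E\cap B_\rho(v_0)$.

Consider the other $z$. On $E\cap B_\rho(v_0)$ the terms with $t_k\le\rho/2$ are constant. So are those with $t_k\ge4(\|v_0\|+\rho)$, since the factor $\beta$ is then $0$ if $a_k(z)=0$ and $1$ otherwise. Finitely many $k$ remain.

For each of them, only finitely many $a\in Q_k$ satisfy $\|v_0-a\|\le\frac45t_k$. Indeed, if one does, then $\limsup_i|v_0(i)|\le t_k/10$ because $v_0-a\in E$. Hence $|v_0(i)|<t_k/5$ beyond some index, and all such $a$ vanish beyond that index. For all other $a\in Q_k$, $\beta((v-a)/t_k)=1$ on $B_{\rho/40}(v_0)$.

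So on $E\cap B_{\rho/40}(v_0)$ each remaining $\theta_z$ is a constant plus a combination, with coefficients in $[0,8]$, of a fixed finite family of functions that are $C^1$ near $v_0$. Shrinking the ball proves the assertion.

*Step 4: The extension.*

The function $\widetilde G(x,\tau)=G(x,\tau)+M\tau$ is nondecreasing in $\tau$. Put $F(x)=\widetilde G(x,8d(x))$. Then $F$ is Lipschitz and equals $f$ on $W$.

Given $x_0$ and $\varepsilon$, apply Step 3 at $(x_0,8d(x_0))$. For $x_1,x_2$ near $x_0$ put $v_j=(x_j,8d(x_j))$, so that $\|v_1-v_2\|\le8\|x_1-x_2\|$. Since $d$ is convex, for $\lambda\in[0,1]$ we have
$$\begin{aligned}F(\lambda x_1+(1-\lambda)x_2)&\le\widetilde G(\lambda v_1+(1-\lambda)v_2)\\&\le\lambda F(x_1)+(1-\lambda)F(x_2)+16\varepsilon\lambda(1-\lambda)\|x_1-x_2\|.\end{aligned}$$
This is (1) with $16\varepsilon$ for all unit directions, so $F$ is s-subsmooth. $\square$

## 4 A maximum principle for traces

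We treat two cases together. A function on an open set is called *admissible* if it is continuous and has at every point a Hadamard subgradient (case (H)) or a Fréchet subgradient (case (F)). Admissibility is preserved by composition with continuous affine maps and by addition of continuous linear functionals.

By the Fichtenholz–Kantorovich theorem there is an uncountable family $(e_\gamma)$ of $\pm1$-valued sequences such that any finitely many of them take any prescribed signs at some coordinate. In case (H) let $Y\subset\ell_\infty$ be its closed span. In case (F) let $Y$ be the closed span of a countably infinite subfamily. The elements of $Y$ are the absolutely convergent sums $w=\sum w_\gamma e_\gamma$, and
$$\|w\|=\sum_\gamma|w_\gamma|=\sup_m w(m).\tag{10}$$

The first lemma is the classical rough norm argument of Kurzweil and of Leach and Whitfield ([11]; see [5, Chapter III]).

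**Lemma 6** *Let $G$ be admissible and bounded above on $B_2(0)\subset Y$. For every $\eta>0$ there is $w\in S_Y$ with $G(w)\ge G(0)-\eta$.*

**Proof** Put $\Phi=G+\eta\|\cdot\|$. Ekeland's principle on the closed unit ball gives a point $w$ with $\Phi(w)\ge\Phi(0)$ and $\Phi\le\Phi(w)+\frac\eta2\|\cdot-w\|$ on that ball. It suffices to show that $\|w\|=1$.

Otherwise, for $0<t<1-\|w\|$ and every $\gamma$,
$$G(w+te_\gamma)+G(w-te_\gamma)-2G(w)\le-\eta t+2\eta|w_\gamma|.$$
In case (H), some $w_\gamma$ is zero, and this contradicts $\partial^HG(w)\ne\emptyset$. In case (F), for a small $t$ the left side is at least $-\eta t/2$ for all $\gamma$. Any $\gamma$ with $|w_\gamma|<t/4$ then gives a contradiction. $\square$

The next lemma produces a multiplier close to $1$ on one set of a given family. Its proof counts wrong guesses, as in the mistake bounds of online learning [12].

**Lemma 7** *Let $\varepsilon>0$, and let $(A_m)_{m\in\mathbb N}$ be subsets of $\mathbb N$ such that each integer belongs to $A_m$ for at most $b$ indices $m$. There is a countable family $\mathcal R$ of bounded operators on $\ell_\infty$ with the following property. Let $X\subseteq\ell_\infty$ be a subspace containing $R(Y)$ for all $R\in\mathcal R$, let $G$ be admissible and bounded above on $B_2(0)\subset X$, and let $\eta>0$. Then there are $g\in X$ and an index $m$ such that*
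$$-\varepsilon\le g\le1,\qquad g\ge1-\varepsilon\ \text{ on }A_m,\qquad G(g)\ge G(0)-\eta.$$

**Proof** Choose an integer $N>b$ with $(2b+1)/N\le\varepsilon$, and reindex the sets by $m=(m_1,\dots,m_N)\in\mathbb N^N$.

Let $p$ be a sequence of length $r<N$. Call $k\in\mathbb N$ *alive at $p$* if $k\in A_m$ for some $m$ beginning with $p$. In that case fix one such $m$ and let $\pi(k,p)$ be its $(r+1)$-st entry. Define
$$(R_pw)(k)=\begin{cases}w(\pi(k,p))&\text{if $k$ is alive at $p$,}\\0&\text{otherwise.}\end{cases}$$
These operators have norm at most $1$, and they form $\mathcal R$.

Start with $g_0=0$. Given $g_r$ and $p=(m_1,\dots,m_r)$, apply Lemma 6 to $w\mapsto G(g_r+R_pw/N)$. We obtain $w_r\in S_Y$ such that $g_{r+1}=g_r+R_pw_r/N$ satisfies $G(g_{r+1})\ge G(g_r)-\eta/N$. By (10), we can choose $m_{r+1}$ with $w_r(m_{r+1})\ge1-1/N$. Finally put $g=g_N$ and $m=(m_1,\dots,m_N)$. Then $\|g\|\le1$ and $G(g)\ge G(0)-\eta$.

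Fix $k$. At each step the number $(R_pw_r)(k)$ is

- equal to $0$ if $k$ is not alive;
- at least $1-1/N$ if $k$ is alive and $\pi(k,p)=m_{r+1}$;
- at least $-1$ if $k$ is alive and $\pi(k,p)\ne m_{r+1}$.

The third case occurs at most $b$ times, because it reduces the number of indices $m'$ beginning with $p$ for which $k\in A_{m'}$. Thus $g(k)\ge-b/N$. If $k\in A_m$, the first case never occurs, so $g(k)\ge1-(2b+1)/N$. $\square$

**Theorem 8** *Let $Z$ be a separable subspace of $\ell_\infty$ that has the weak Banach–Saks property, contains no copy of $\ell_1$, and is not isomorphic to a subspace of $c_0$. There is a separable subspace $X_0$, with $Z\subseteq X_0\subset\ell_\infty$, for which the following holds, with $X=\ell_\infty$ in case (H) and $X=X_0$ in case (F).*

*Let $D$ be the closed ball of $Z$ with center $z_0$ and radius $\rho>0$. Let $F$ be admissible on $B_\delta(D)\subset X$, and suppose that for some $L$*
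$$|F(x)-F(z)|\le L\|x-z\|\qquad(z\in D,\ x\in B_\delta(z)).\tag{11}$$
*Then*
$$F(z_0)\le\sup\{F(z):z\in Z,\ \|z-z_0\|=\rho\}.$$

**Proof**

*Step 1: Choice of $X_0$.*

For each $\sigma\in\{1/q:q\in\mathbb N\}$ take a family $(u_s)$ from Theorem 3. Passing to a subsequence at each node, we may assume that every $(u_{s^\frown m})_m$ is uniformly weakly null. For $s$ of length $j\ge0$ put
$$\varepsilon_j=2^{-j}/6,\qquad A_{s,m}=\{k:|u_{s^\frown m}(k)|\ge\varepsilon_j\sigma\}.$$
By (2), Lemma 7 applies to $(A_{s,m})_m$ with $\varepsilon=\varepsilon_j$. As $\sigma$ and $s$ vary, it provides countably many operators $R$. In case (F), let $X_0$ be the closed subalgebra of $\ell_\infty$ generated by $Z$ and all the spaces $R(Y)$. It is separable. In both cases $X$ is an algebra.

*Step 2: Following a branch.*

By translation and dilation we may assume that $z_0=0$ and $\rho=1$. Fix $\sigma=1/q<\delta/6$. We construct successive nodes $s_j$ of a branch, with partial sums $z_j$, and points $x_j\in X$ such that
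$$\|z_j-x_j\|\le(2-2^{-j})\sigma,\qquad F(x_j)\ge F(0)-(1-2^{-j})\sigma.\tag{12}$$
Start with $s_0=\emptyset$ and $x_0=z_0=0$.

Suppose that (12) holds and $\|z_j\|\le1$. Put $v=z_j-x_j$. For $g\in X$ with $\|g\|<2$, the point $x_j+gv$ lies in $X$ within $6\sigma$ of $z_j$. By (11), $G(g)=F(x_j+gv)$ is therefore admissible and bounded above on $B_2(0)$.

Lemma 7, applied to $(A_{s_j,m})_m$ with $\eta=2^{-j-1}\sigma$, gives $g$ and $m$. Put
$$s_{j+1}=s_j{}^\frown m,\qquad z_{j+1}=z_j+u_{s_{j+1}},\qquad x_{j+1}=x_j+gv.$$
The second inequality in (12) holds for $j+1$. For the first, write
$$z_{j+1}-x_{j+1}=(1-g)v+u_{s_{j+1}}.$$
On $A_{s_j,m}$ the multiplier nearly cancels the old error, and the modulus is at most $2\sigma\varepsilon_j+\sigma$. Elsewhere the new vector is small, and the modulus is at most $(1+\varepsilon_j)\|v\|+\varepsilon_j\sigma\le\|v\|+3\varepsilon_j\sigma$. Both bounds are at most $(2-2^{-j-1})\sigma$.

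*Step 3: Conclusion.*

By Theorem 3 we reach an index $j$ with $\|z_j\|\le1<\|z_{j+1}\|$. The segment $[z_j,z_{j+1}]$ contains a unit vector $z$, and $\|z-x_j\|\le3\sigma$. By (11) and (12), $F(z)\ge F(0)-(1+3L)\sigma$. Let $\sigma\to0$. $\square$

**Corollary 9** *Let $Z$ and $X_0$ be as in Theorem 8, and let $|\cdot|$ be an equivalent locally uniformly rotund norm on $Z$. If $\Omega\subseteq X_0$ is open and meets $Z$, then no Fréchet differentiable function on $\Omega$ agrees with $|\cdot|^2$ on $\Omega\cap Z$.*

**Proof** Suppose that $F$ is such a function. Choose a closed ball $D_0$ of $Z$ and $\delta_0>0$ with $B_{\delta_0}(D_0)\subseteq\Omega$. The sets
$$\{z\in D_0:|F(x)-F(z)|\le n\|x-z\|\text{ for all }x\in B_{\delta_0/n}(z)\}\qquad(n\in\mathbb N)$$
are closed and cover $D_0$. By Baire's theorem, (11) holds on some closed ball $D$ of $Z$, with center $z_0$ and radius $\rho$.

Let $x^*=F'(z_0)$. For $h\in Z$, convexity of $|\cdot|^2$ gives
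$$|z_0+h|^2-|z_0|^2-\langle x^*,h\rangle\ge|z_0+h|^2+|z_0|^2-2|z_0+h/2|^2.$$
By local uniform rotundity, the right side has a positive infimum over $\|h\|=\rho$. Hence $x^*-F$ contradicts Theorem 8. $\square$

## 5 Main results

In the following statements, operators are assumed to have nonempty values on the open sets considered.

**THEOREM A** *Let $X$ be a separable Banach space, $Z$ a subspace and $U\subseteq X$ an open set. Every subsmooth function on $U\cap Z$ has a subsmooth extension to $U$. Hence every maximal cyclically submonotone operator on $U\cap Z$ is the trace of a maximal cyclically submonotone operator on $U$.*

**THEOREM B** *Let $Z$ be a separable Banach space containing a normalized uniformly weakly null sequence. There is a concave Lipschitz subsmooth function $f$ on $Z$ such that, for every isometric embedding $Z\subset\ell_\infty$, no subsmooth function on a neighborhood of $0$ in $\ell_\infty$ agrees with $f$ on $Z$ near $0$. Hence $\partial^Cf$ is not, near $0$, the trace of a maximal cyclically submonotone operator.*

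**THEOREM C** *Let $Z$ be a Banach space with a separable dual and the weak Banach–Saks property. The following are equivalent:*

(i) *$Z$ is isomorphic to a subspace of $c_0$.*

(ii) *Every Lipschitz s-subsmooth function on $Z$ has a Lipschitz s-subsmooth extension to every superspace.*

(iii) *Every Lipschitz s-subsmooth function on $Z$ has a subsmooth extension to every superspace.*

(iv) *Every Lipschitz s-subsmooth function on $Z$ has an s-subsmooth extension to every separable superspace.*

(v) *Every $C^1$ function on $Z$ has a $C^1$ extension to every separable superspace.*

(vi) *Every $C^1$ function on $Z$ has a Fréchet differentiable extension to every separable superspace.*

The assertions on operators follow from those on functions by the facts on traces recalled in Section 2.

**Proof of Theorem A** Let $f$ be subsmooth on $U\cap Z$. Every $x\in U$ is the center of a ball $B_x\subseteq U$ for which some Lipschitz subsmooth $F_x:X\to\mathbb R$ agrees with $f$ on $B_x\cap Z$. This follows from Proposition 4 if $x\in Z$. Otherwise take $B_x$ disjoint from $Z$ and $F_x=0$.

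With $\chi$ and $p_1$ as in that proposition, put $b_x=1-\chi(p_1(\cdot-x)/r_x)$, where $r_x>0$ is so small that $b_x$ is supported in $B_x$. Choose a sequence $(x_i)$ such that the interiors of the sets $\{b_{x_i}=1\}$ cover $U$. The functions $\psi_i=b_{x_i}\prod_{j<i}(1-b_{x_j})$ form a locally finite partition of unity on $U$. Hence $F=\sum_i\psi_iF_{x_i}$ is locally Lipschitz and extends $f$.

For $e\in J(\ell_2)$ we have $\Delta\psi_i(x;e,s,t)=O(s+t)$ uniformly in $x$. Therefore, locally uniformly in $x$,
$$\Delta(\psi_iF_{x_i})(x;e,s,t)=\psi_i(x)\,\Delta F_{x_i}(x;e,s,t)+O(s+t).$$
Since $\psi_i\ge0$, Lemma 2 shows that $F$ is subsmooth. $\square$

The proof of Theorem B needs a combinatorial lemma. The use of almost disjoint sets is suggested by the Johnson–Lindenstrauss space [9], and the coding by that of Maurey and Rosenthal [14].

**Lemma 10** *Let $n\in\mathbb N$, and let $\kappa$ assign a positive integer to every subset of $\mathbb N$. There is $k$ such that, for infinitely many $i$, one can find sets $A_1,\dots,A_n$ containing $i$ with $\kappa(A_j)\le k$ and $A_j\cap A_l=\{i\}$ for $j\ne l$.*

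**Proof** Fix an injective map $(h_1,\dots,h_n,m)\mapsto c(h_1,\dots,h_n,m)\in\mathbb N$, defined for finite sets $h_j\subset\mathbb N$ and $m\in\mathbb N$, whose value exceeds every element of $h_1\cup\dots\cup h_n$.

A *$j$-chain* is a finite or infinite sequence $a_1,a_2,\dots$ in which each $a_r$ has the form $c(h_1,\dots,h_n,m)$, with $h_1,\dots,h_n$ pairwise disjoint and $h_j=\{a_1,\dots,a_{r-1}\}$. Chains are increasing, and we identify them with sets. For $j\ne l$, a $j$-chain and an $l$-chain have at most one common element. Indeed, if $a<a'$ were both common, the sets $h_j$ and $h_l$ coded by $a'$ would both contain $a$.

Call a finite $j$-chain *rich* if there is $k$ such that each of its prolongations by one term begins an infinite $j$-chain $A$ with $\kappa(A)\le k$. Every finite $j$-chain begins a rich one. Otherwise we could prolong it indefinitely, choosing the $r$-th new term so that every infinite $j$-chain with this beginning has $\kappa>r$. The resulting chain would have $\kappa>r$ for all $r$.

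The one-term chains $c(\emptyset,\dots,\emptyset,m)$ are arbitrarily large. We can thus choose successively pairwise disjoint sets $h_1,\dots,h_n$ such that $h_j$ is a rich $j$-chain. Let $k$ be the largest of their constants. For every $m$, the integer $i=c(h_1,\dots,h_n,m)$ prolongs each $h_j$, and richness gives the required sets. $\square$

**Proof of Theorem B** Let $(u_i)$ be normalized and uniformly weakly null. Let $J:\ell_2\to Z$ be compact with dense range, and put
$$\theta(z)=\inf_{\xi\in\ell_2}\big(\|z-J\xi\|+\|\xi\|^2\big),\qquad f=-\theta.$$
The function $\theta$ is convex and $1$-Lipschitz, and $\theta(0)=0$. For $e=J\zeta$ the function $t\mapsto\theta(z+te)-t^2\|\zeta\|^2$ is concave, so $\Delta f(z;e,s,t)\le(s+t)\|\zeta\|^2$. By Lemma 2, $f$ is subsmooth.

We first observe that
$$\liminf_i\theta(au_i)\ge|a|/2\qquad(a\in\mathbb R).\tag{13}$$
Indeed, approximate minimizers $\xi_i$ are bounded. Along a subsequence realizing the lower limit we may thus assume $J\xi_i\to y$. Then $\liminf\|au_i-y\|$ is at least $\|y\|$ by weak lower semicontinuity of the norm, and it is also at least $|a|-\|y\|$.

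Suppose that $F$ is subsmooth and $L$-Lipschitz on $B_r(0)\subset\ell_\infty$, with $L\ge1$, and that $F=f$ on $B_r(0)\cap Z$. Let $b$ be given by (2) for $\eta=1/(4L)$. Let $y_i\in\ell_\infty$ be obtained from $u_i$ by replacing the coordinates of modulus less than $\eta$ by $0$. Then $\|u_i-y_i\|\le\eta$ and $\sum_i|y_i|\le b$ coordinatewise. So for $A\subseteq\mathbb N$ the coordinatewise sum $e_A=\sum_{i\in A}y_i$ has norm at most $b$.

Fix $n$. By Lemma 2(iii), for each $A$ there is an integer $\kappa(A)$ such that
$$F(x)\le\tfrac12\big(F(x+te_A)+F(x-te_A)\big)+t/n\qquad\text{if }\|x\|<1/\kappa(A),\ 0<t<1/\kappa(A).\tag{14}$$
Take $k$ from Lemma 10 and fix $t>0$ with $nbt<\min(r,1/k)$. Let $i$ and $A_1,\dots,A_n$ be as in that lemma. Let $\omega_1,\dots,\omega_n$ be independent symmetric signs, with sum $S$. The sets $A_j\setminus\{i\}$ are pairwise disjoint, so
$$\Big\|\sum_j\omega_je_{A_j}-Su_i\Big\|\le\eta|S|+b.$$
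Applying (14) $n$ times gives
$$0=F(0)\le\mathbb E\,F\Big(t\sum_j\omega_je_{A_j}\Big)+t\le-\mathbb E\,\theta(tSu_i)+t\big(\tfrac14\mathbb E|S|+Lb+1\big).$$
This holds for infinitely many $i$ with the same $t$. By (13), $\mathbb E|S|\le4(Lb+1)$. But $L$ and $b$ do not depend on $n$, while $\mathbb E|S|\ge\sqrt{n/3}$ by Khintchine's inequality. This is a contradiction for large $n$. $\square$

**Proof of Theorem C** Proposition 5 with $W=V=Z$ gives (i)$\Rightarrow$(ii). Clearly (ii) implies (iii) and (iv), and (v) implies (vi).

(i)$\Rightarrow$(v): Let $I:Z\to c_0$ be an isomorphic embedding and let $X$ be a separable superspace. By Sobczyk's theorem, $I$ extends to a bounded operator $\widetilde I:X\to c_0$. By [1], every $C^1$ function on a subspace of a space with separable dual has a $C^1$ extension. Extend $f\circ I^{-1}$ from $I(Z)$ to $c_0$ in this way and compose with $\widetilde I$.

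Finally, suppose that (i) fails, and embed $Z$ isometrically in $\ell_\infty$. Since $Z^*$ is separable, $Z$ contains no copy of $\ell_1$, so Theorem 8 applies. Moreover, $Z$ has an equivalent norm $|\cdot|$ that is Fréchet differentiable and locally uniformly rotund ([5, Chapter II]). The function $|\cdot|^2$ is $C^1$, so (vi) fails by Corollary 9.

The function $f=-(1+|\cdot|^2)^{1/2}$ is Lipschitz and $C^1$, hence s-subsmooth, and $\sup_{\|z\|=\rho}f(z)<f(0)$ for all $\rho>0$. A subsmooth extension to $\ell_\infty$ would be admissible in case (H). An s-subsmooth extension to $X_0$ would be admissible in case (F). Either would be Lipschitz near $0$ and would contradict Theorem 8 for small $\rho$. So (iii) and (iv) fail. $\square$

## 6 Examples of nonextendable functions

Theorem B applies to every separable space containing a copy of $c_0$ or of $\ell_p$ with $1<p<\infty$, since their unit vector bases are uniformly weakly null. This includes $C[0,1]$ and $L_p[0,1]$ for $1\le p<\infty$. It also gives the following counterpart of Theorem C.

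**Corollary 11** *Let $Z$ be separable, have the weak Banach–Saks property, and contain no copy of $\ell_1$. All subsmooth functions on $Z$ have subsmooth extensions to all superspaces if, and only if, $Z$ is finite dimensional.*

**Proof** In finite dimensions, compose with a projection. Otherwise Rosenthal's $\ell_1$ theorem provides a normalized weakly null sequence. It has a uniformly weakly null subsequence, and Theorem B applies. $\square$

In Hilbert space the squared norm itself provides a counterexample.

**Corollary 12** (i) *For every isometric copy $H$ of $\ell_2$ in $\ell_\infty$, the function $-\|\cdot\|^2$ on $H$ has no subsmooth extension to a neighborhood of $0$.*

(ii) *There is an isometric copy $H$ of $\ell_2$ in $C[0,1]$ such that $\|\cdot\|^2$ on $H$ has no Fréchet differentiable extension to any open set meeting $H$, and $-\|\cdot\|^2$ has no s-subsmooth extension to a neighborhood of $0$.*

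**Proof** The space $\ell_2$ satisfies the hypotheses of Theorem 8, and case (H) gives (i). For (ii), embed $X_0$ isometrically in $C[0,1]$ by the Banach–Mazur theorem. Any extension would restrict to $X_0$, contradicting Corollary 9 or case (F) of Theorem 8. $\square$

**Remarks**

1. For a given pair $Z\subset X$, neither extension property implies the other. For $c_0\subset\ell_\infty$, all Lipschitz s-subsmooth functions extend within their class (Proposition 5), but some Lipschitz subsmooth function does not (Theorem B). For $\ell_2\subset X_0$ the opposite holds, by Proposition 4 and the proof of Theorem C.

2. The implications from (i) to the other statements of Theorem C use no additional assumption on $Z$. We do not know whether the converse implications hold for all spaces with separable dual, for example for Tsirelson's space. We also do not know whether the conclusion of Theorem B holds for $\ell_1$.
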